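# Algebraic Universality of Optimal Persistent Monitoring in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which analytic arcs an optimal agent can be forced to follow in one-dimensional persistent monitoring when the targets are not separated. We first show that, for piecewise algebraic target motions, some optimal solution is algebraic on a dense open set of times. We then show that every algebraic arc is needed, even for static targets and identical agents. Each analytic algebraic function of slope at most one is, over a short horizon, the trajectory of an agent in the unique optimal solution of some instance. For polynomials the horizon can be prescribed. The number of agents and the other data depend on the function. We also solve a two-agent example that contradicts a published full-speed-or-rest principle. Finally, for static targets, controls made of $L$ full-speed or resting pieces can come within $O(L^{-2})$ of the optimal cost, and this order is sharp.

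## I. Introduction

In persistent monitoring, mobile agents reduce the uncertainty of targets whose uncertainty grows while they are unattended. Solution methods typically begin with a structure theorem, which reduces the optimal control to a few kinds of modes. The parameters of those modes are then tuned by gradient descent. Such a method can be exact only if its list of modes is complete.

For mobile targets on a line, Hall, Andersson and Cassandras [1] show that two modes suffice: moving at full speed and matching the velocity of a target. They assume that targets are no faster than agents, and that targets are too far apart for one agent to sense two at once. They regard the separation assumption as technical, and enlarge their parameterization by convex combinations of target velocities to accommodate simultaneous sensing. We ask which modes are actually required once separation is dropped.

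Earlier work on static targets suggests that no new mode should appear. Cassandras, Lin and Ding [2, Prop. 3.3] state, without assuming separation, that an optimal agent is always at full speed or at rest. Zhou et al. [3] analyze singular arcs at isolated targets and adopt the same structure in general. For a different uncertainty model, Pinto et al. [4] prove this structure for isolated targets and leave the other case open. Our answer is instead modeled on the theorem that planar linkages draw arbitrary algebraic curves, due to Kempe [5] and proved rigorously by Kapovich and Millson [6]. From that literature we borrow the plan of composing arithmetic gadgets and of obtaining squares from inversions. Two new obstacles arise here: constraints must be enforced through the cost alone, and signals must pass one another on a line.

Our main contribution is an exact local characterization. With static targets, an analytic arc of slope at most one can be forced on an agent over some horizon if and only if it is algebraic (Corollary 1). Polynomial arcs can be forced over any horizon on which they obey the speed limit (Theorem 3). Hence no fixed finite list of smooth, finitely parameterized modes extends the theorem of [1] to all instances. We also find the worst-case rate at which the parameterization of [1] approaches the optimal cost for static targets (Theorem 4).

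Sec. II states the problem. Sec. III shows that algebraic arcs suffice on a dense set of times. Sec. IV turns systems of equations into optimal trajectories, and Sec. V builds such a system for each algebraic function. Sec. VI draws consequences for parametric methods, and Sec. VII concludes.

## II. Problem Formulation

We use the model of [1]. Agent $j\in\{1,\dots,N\}$ has sensing range $r_j>0$, initial position $s_j^0\in\mathbb R$, and dynamics $\dot s_j=u_j$, where $u_j:[0,T]\to[-1,1]$ is measurable. The resulting trajectories are called *feasible*. For $z\in\mathbb R$, let
$$q_z(s)=\prod_{j=1}^N\min\Big\{1,\frac{|z-s_j|}{r_j}\Big\},$$
so that $1-q_z$ is the joint monitoring function at $z$.

Target $i\in\{1,\dots,M\}$ has a continuous position $\vartheta_i(t)$, rates $0<A_i<B_i$, and an initial uncertainty $R_i(0)\ge0$. Its net inflow is
$$a_i(t,s)=A_i-B_i\big(1-q_{\vartheta_i(t)}(s)\big).$$
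The uncertainty obeys $\dot R_i=0$ when $R_i=0$ and $a_i<0$, and $\dot R_i=a_i$ otherwise. Equivalently,
$$R_i(t)=X_i(t)-\min\Big\{0,\min_{\tau\le t}X_i(\tau)\Big\},\qquad X_i(t)=R_i(0)+\int_0^ta_i\,d\tau. \tag{1}$$
The problem is to minimize
$$J(s)=\frac1T\int_0^T\sum_{i=1}^MR_i(t)\,dt$$
over feasible trajectories. These form a compact set in the uniform norm, and $J$ is continuous by (1). The optimal trajectories therefore form a nonempty compact set. We denote the optimal cost by $J^*$.

An instance *forces* $f:[0,T]\to\mathbb R$ if it has exactly one optimal trajectory and one component of that trajectory equals $f$. An instance is *plain* if its targets are static, its agents have a common range $r$, and all $R_i(0)=0$.

A function $\varphi$ on an open interval or box is *algebraic* if it is real analytic and satisfies $F(x,\varphi(x))=0$ for some nonzero polynomial $F$. These are also called Nash functions. They are closed under sums, products, composition and differentiation, and the implicit function theorem holds within this class [7, Sec. 2.9 and Ch. 8].

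*Remark 1.* Multiply all lengths, times and initial uncertainties by $\kappa>0$, keeping the rates fixed. Then $s(t)$ corresponds to $\kappa s(t/\kappa)$, and $J$ is multiplied by $\kappa$. Optimality and uniqueness are thus preserved by scaling, as they are by translation.

## III. Optimal Control Characterization

We first limit the arcs that can be forced. The idea is to confine a piece of an optimal trajectory to an algebraic manifold of least dimension, and then to show that this manifold is a curve.

Fix a feasible $s$ and an open interval $I_0\subset[0,T]$. A *chart of dimension $d$* consists of an open interval $I\subset I_0$, an open box $U\subset\mathbb R^{1+d}$ with first factor $I$, and an algebraic map $S:U\to\mathbb R^N$. We require that $d$ of the components of $S(t,x)$ be $x_1,\dots,x_d$, and that
$$(t,x(t))\in U,\qquad s(t)=S(t,x(t))\qquad(t\in I),$$
where $x(t)$ collects the corresponding components of $s(t)$. A chart of dimension $N$ always exists.

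**Lemma 1.** *In a chart of least dimension, an algebraic function on $U$ that vanishes at $(t,x(t))$ throughout some time interval vanishes on $U$. Consequently, the chart can be shrunk so that each of finitely many given algebraic functions is positive everywhere, negative everywhere, or identically zero.*

*Proof.* Suppose $\varphi\not\equiv0$ vanishes along a subarc. By analyticity, some partial derivative of $\varphi$ does not vanish identically on this subarc. Hence there is a derivative $\psi$, possibly $\varphi$ itself, that vanishes on the subarc while its gradient does not vanish identically there.

Since $\partial_t\psi+\nabla_x\psi\cdot\dot x=0$ almost everywhere on the subarc, some $\partial_{x_k}\psi$ is nonzero at one of its points. Solving $\psi=0$ for $x_k$ near that point gives a chart of dimension $d-1$, a contradiction.

For the last claim, treat the functions in turn. If one is not identically zero, shrink the chart around a point of the arc at which it is nonzero. ∎

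The following theorem needs no assumption on the speed or separation of the targets.

**Theorem 1.** *Suppose each $\vartheta_i$ is algebraic on the open intervals of some finite partition of $[0,T]$. Then there is an optimal trajectory $s$ such that every open interval in $[0,T]$ contains an open interval on which all $s_j$ are algebraic.*

*Proof.* Enumerate the monomials $t^ks_j$, for $k\ge0$ and $1\le j\le N$. Among the optimal trajectories, retain those minimizing the integral of the first monomial. Among these, retain those minimizing the integral of the second, and so on. The resulting sets are nested, compact and nonempty. Choose $s$ in their intersection.

Any open interval contains an open interval $I_0$ on which the targets are algebraic and each $R_i$ is either positive or identically zero. Take a chart of least dimension $d$. If $d=0$ we are done, so suppose $d\ge1$.

*State constraints.* By Lemma 1, we may assume that all $\vartheta_i-S_j$ and $\vartheta_i-S_j\pm r_j$ have constant sign on $U$. Then each $a_i(t,S(t,x))$ is algebraic, and we may assume that it has constant sign too. In particular, if $R_i\equiv0$ on $I$, then $a_i\le0$ on all of $U$.

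*Speed constraints.* A path in the chart respects the speed limits exactly when its velocity lies in the polytope
$$C(t,x)=\{v\in\mathbb R^d:\ 1\pm(\partial_tS_j+\nabla_xS_j\cdot v)\ge0\ \text{ for all }j\}\subset[-1,1]^d.$$
Shrink the chart so that all minors of the augmented coefficient matrix of these inequalities have constant sign. By Cramer's rule, the vertices of $C$ are then given by a fixed finite list of analytic vector fields $F_l(t,x)$. Moreover, the set of inequalities active at $F_l$ does not depend on $(t,x)$. The admissible paths are the solutions of
$$\dot x=\sum_l\alpha_lF_l(t,x),$$
with measurable weights $\alpha_l\ge0$ summing to one.

*An auxiliary problem.* Choose $[t_0,t_1]\subset I$ so short that no positive $R_i(t_0)$ can be brought to zero by time $t_1$. Work with functions on $U$ modulo functions of $t$ alone. Let $g_1,\dots,g_{p-1}$ represent a basis of the span of all $a_i$ and $ta_i$. The monomials $t^kx_1$ are linearly independent in this quotient, so there is a first monomial $g_p$ in our enumeration outside that span.

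Replace $x$ on $[t_0,t_1]$ by any admissible path in $U$ with the same endpoints and the same integrals of $g_1,\dots,g_{p-1}$. The zero uncertainties stay zero. For the others,
$$R_i(t_1)=R_i(t_0)+\int_{t_0}^{t_1}a_i\,dt,\qquad \int_{t_0}^{t_1}R_i\,dt=(t_1-t_0)R_i(t_0)+\int_{t_0}^{t_1}(t_1-t)a_i\,dt$$
are unchanged. The new trajectory is thus optimal, and it has the same integrals of all monomials preceding $g_p$. By the choice of $s$, the path $x$ minimizes $\int g_p\,dt$ among these replacements.

*The minimum principle.* We apply Pontryagin's principle with fixed endpoints and integral constraints [8]. It gives a constant $\nu\in\mathbb R^p$ and an absolutely continuous $\lambda:[t_0,t_1]\to\mathbb R^d$, not both zero, such that almost everywhere $\alpha(t)$ minimizes
$$H=\lambda\cdot\sum_l\alpha_lF_l+\sum_k\nu_kg_k,\qquad\text{and}\qquad\dot\lambda=-\nabla_xH.$$

Fix $\tau\in(t_0,t_1)$, and let $\Lambda$ be the set of indices minimizing $\lambda(\tau)\cdot F_l(\tau,x(\tau))$. By continuity, only indices in $\Lambda$ are used near $\tau$. If an inequality is active at all these vertices, then the corresponding function $t\pm s_j(t)$ is constant near $\tau$. By Lemma 1, $t\pm S_j$ is constant on $U$, so that inequality reads $0\ge0$.

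The barycenter of the vertices in $\Lambda$ satisfies every other inequality strictly. It is therefore an interior point of $C(\tau,x(\tau))$ that minimizes $\lambda(\tau)\cdot v$. This implies $\lambda(\tau)=0$.

Hence $\lambda\equiv0$, and the adjoint equation gives $\sum_k\nu_k\nabla_xg_k=0$ along the arc. By Lemma 1 this holds on $U$, so $\sum_k\nu_kg_k$ depends only on $t$. Independence gives $\nu=0$, a contradiction. ∎

## IV. Enforcing a Prescribed Motion

We now turn to constructing plain instances, using two kinds of static targets. A *guard* has large rates and is initially in exact balance, so that $a_i=0$. A *lure* always has nonnegative net inflow. The guards penalize insufficient sensing, while the lures make excess sensing of the guards wasteful. Together they enforce equations.

A *linkage* consists of distinct initial positions $s_1^0,\dots,s_N^0$ and guard locations $z_2,\dots,z_N$. We require that $0<q_{z_i}(s^0)<1$ and that no agent start at distance exactly $r$ from a guard. Define
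$$e_1(t,s)=s_1-s_1^0-t,\qquad e_i(t,s)=q_{z_i}(s)-q_{z_i}(s^0)\quad(i\ge2).$$
The linkage is *regular* if $D=\partial e/\partial s$ is invertible at $s^0$. Its *motion* is then the analytic solution $s^*(t)$ of $e(t,s)=0$ with $s^*(0)=s^0$. Agent 1 acts as a clock.

Every feasible trajectory stays in the cube $\mathcal K=\{\|s-s^0\|_\infty\le T\}$. Give guard $i$ the rates $B_i=B$ and $A_i=B(1-q_{z_i}(s^0))$, so that its net inflow is $Be_i$. A lure of weight $w>0$ may be placed at any $y$ with $\min_{\mathcal K}q_y>0$. We give it removal rate $w$ and a positive growth rate in $[w(1-\min_{\mathcal K}q_y),w)$. Up to a constant, the lures then contribute
$$\int_0^T(T-t)V(s(t))\,dt,\qquad V=\sum_kw_kq_{y_k},$$
to $TJ$.

**Lemma 2.** *Let $s^*$ be feasible, and let its graph be the zero set of $e$ in $[0,T]\times\mathcal K$. Suppose that on $[0,T]\times\mathcal K$,*
$$V(s)-V(s^*(t))=-\sum_{i=1}^N\mu_i(t,s)\,e_i(t,s) \tag{2}$$
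*with positive Lipschitz functions $\mu_i$. Then, for all large $B$, the trajectory $s^*$ is the unique optimum.*

*Proof.* Along a feasible $s$, put $\hat\mu_i(t)=(T-t)\mu_i(t,s(t))$. By the speed limit, these functions have a Lipschitz constant independent of $s$. Choose $B$ so that
$$B+\tfrac{d}{dt}\hat\mu_i\ge1\quad\text{a.e., for all }i\ge2\text{ and all feasible }s. \tag{3}$$
For guard $i$, write $\rho_i=R_i/B\ge0$. Its dynamics give $e_i=\dot\rho_i-\ell_i$ with $\ell_i\ge0$. Since $\rho_i(0)=0$ and $\hat\mu_i(T)=0$, integration by parts yields
$$\int_0^T(B\rho_i-\hat\mu_ie_i)\,dt=\int_0^T\Big[\big(B+\tfrac d{dt}\hat\mu_i\big)\rho_i+\hat\mu_i\ell_i\Big]dt.$$
The speed limit gives $e_1\le0$, and the guards have zero uncertainty along $s^*$. Thus (2) and (3) imply
$$T\big(J(s)-J(s^*)\big)\ge\int_0^T\Big[\hat\mu_1|e_1|+\sum_{i\ge2}(\rho_i+\hat\mu_i\ell_i)\Big]dt. \tag{4}$$
The right side is nonnegative. If it vanishes, then $e(t,s(t))\equiv0$, and so $s=s^*$. ∎

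The next lemma shows that suitable lures always exist over a short horizon.

**Lemma 3.** *For a regular linkage, there are lures arbitrarily close to the agents such that $V$ is smooth near $s^0$ and $\nabla V(s^0)=-\mathbf 1^\top D(s^0)$. If the motion is feasible for small $t\ge0$, then these lures satisfy the hypotheses of Lemma 2 for all small $T$.*

*Proof.* Take the $2N$ points $y=s_j^0\pm\eta$. For small $\eta>0$, each $q_y$ is positive and smooth near $s^0$. As $\eta\to0$, the vector $\eta\nabla\log q_y(s^0)$ tends to $\mp$ the $j$th unit vector. So for small $\eta$ these gradients positively span $\mathbb R^N$, which gives the required weights.

For small $T$, both $e$ and $V$ are smooth on $\mathcal K$. Let a bar denote the average over the segment from $s^*(t)$ to $s\in\mathcal K$. Then
$$e(t,s)=\bar D\,(s-s^*(t)),\qquad V(s)-V(s^*(t))=\overline{\nabla V}\,(s-s^*(t)).$$
Whenever $\bar D$ is invertible throughout $[0,T]\times\mathcal K$, the zero set of $e$ is the graph of $s^*$, and (2) holds with the smooth row vector
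$$\mu=-\overline{\nabla V}\,\bar D^{-1}. \tag{5}$$
As $T\to0$, we have $\bar D\to D(s^0)$ and $\mu\to\mathbf 1^\top$ uniformly. ∎

## V. Realizing Algebraic Arcs

It remains to build linkages with prescribed motions. We take $r=10$ and rescale at the end.

Suppose a guard is sensed by two groups of agents. If the product of the distances from one group is multiplied by $1+g$, then the guard equation requires the other product to be multiplied by $1+\sigma(g)$, where
$$\sigma(g)=-\frac g{1+g}.$$
We call $g$ a *signal*. All arithmetic will come from the identities
$$\sigma(\sigma(g))=g,\qquad \tfrac12\big(\sigma(g)+\sigma(-g)\big)=\sigma(-g^2). \tag{6}$$

**Amplifiers.** A *cell* is a translate of the arrangement with guards at $0,16,20$ and agents at $8,24,28$. Let the agents have displacements $x_1,x_2,x_3$, and let a signal $g$ arrive from the left at the guard at $0$. The guard equations are
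$$(1+g)\Big(1+\frac{x_1}8\Big)=\Big(1-\frac{x_1}8\Big)\Big(1+\frac{x_2}8\Big)=\Big(1+\frac{x_2}4\Big)\Big(1+\frac{x_3}8\Big)=1.$$
Their Jacobian in $x$ is triangular and invertible at the origin, and their solution is
$$x_1=-\frac{8g}{1+g},\qquad x_2=-\frac{8g}{1+2g},\qquad x_3=16g.$$
For $|g|\le1/8$, the third agent is the fastest. It is the only agent of the cell that senses the point $36$, where it produces the signal $-2g$.

An *amplifier* is a row of $n$ cells at spacing $36$, with $n$ odd. Its last agent has displacement $\Gamma g$, where $\Gamma=2^{n+3}$ is the *gain*. As long as this displacement is at most $2$ in absolute value, no agent of the amplifier is faster than the last.

**Layers.** Several signals can be carried at once by regarding a cluster of agents as the roots of a polynomial. A *layer* centered at $c$ has

- input points $\alpha_1<\dots<\alpha_n$ in $(c-9,c-5)$, with $n\ge1$;
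- distinct output points $\beta_1,\dots,\beta_m$ in $(c+5,c+9)$;
- $n+p$ agents and $p$ guards $\gamma_1,\dots,\gamma_p$, all at distinct points of $(c-1,c+1)$.

Its signal at $z$ is
$$h(z)=\frac{Q(z)}{Q^0(z)}-1,\qquad Q(z)=\prod_j(z-s_j),\quad Q^0(z)=\prod_j(z-s_j^0),$$
where the products run over its agents. The guard equations are $h(\gamma_l)=0$. The roots of $Q^0$ are simple and $\deg(Q-Q^0)<n+p$. Hence the values of $h$ at the inputs and guards are local analytic coordinates for the positions of the agents.

**Lemma 4.** *For any input and output points and any positive numbers $\xi_1,\dots,\xi_n,\zeta_1,\dots,\zeta_m$, there is a layer whose guard equations imply*
$$h(\beta_k)=\zeta_k\sum_{i=1}^n\frac{(-1)^i\,\xi_i\,h(\alpha_i)}{\beta_k-\alpha_i}. \tag{7}$$
*Small changes of $\xi$ can be realized by moving only the guards, continuously in $\xi$.*

*Proof.* Put $W(z)=\prod_l(z-\gamma_l)/Q^0(z)$ and $\omega(z)=\prod_i(z-\alpha_i)$. Under the guard equations, $h/W$ is a polynomial of degree less than $n$. Lagrange interpolation gives
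$$h(\beta_k)=W(\beta_k)\omega(\beta_k)\sum_i\frac{h(\alpha_i)}{W(\alpha_i)\omega'(\alpha_i)(\beta_k-\alpha_i)}.$$
Here $W(\beta_k)\omega(\beta_k)>0$, and $W(\alpha_i)\omega'(\alpha_i)$ has sign $(-1)^n(-1)^{n-i}=(-1)^i$. It therefore suffices to prescribe $\log|W|$ at the $K=n+m$ input and output points $z_1,\dots,z_K$.

Write $\Psi(x)=(\log|z_i-x|)_{i\le K}$. For a given $b\in\mathbb R^K$, we need
$$\sum_{l=1}^p\Psi(\gamma_l)-\sum_{j=1}^{n+p}\Psi(s_j^0)=b. \tag{8}$$
The map $\Phi(x)=\sum_{l=1}^K\Psi(x_l)$ on $(c-1,c+1)^K$ has the Cauchy matrix $(1/(x_l-z_i))$ as its Jacobian. This matrix is invertible when the $x_l$ are distinct. So the differences $\Phi(x)-\Phi(x')$ fill a neighborhood of zero, and every vector is a positive integer multiple of such a difference. After placing $n$ agents arbitrarily, we can thus solve (8) with $p\ge K$, possibly with repeated points.

To remove repetitions, add $K$ pairs, each an agent and a guard at the same location, at $K$ new distinct locations. This preserves (8). Perturb the old points so that they become distinct, and restore (8) by slightly moving the new guards, using the inverse function theorem for $\Phi$. Delete any new pair that still coincides.

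At least $K$ distinct guards remain. The inverse function theorem, applied to $K$ of them, gives the last claim. ∎

Formula (7) mixes all inputs into all outputs. Supplying each signal several times lets us undo the mixing.

**Lemma 5.** *For any output points and any matrix $C\in\mathbb R^{m\times d}$, $d\ge1$, there is a layer whose inputs fall into $d$ classes with the following property. If the guard equations hold and $h=f_l$ on class $l$ for every $l$, then $h(\beta_k)=(Cf)_k$. Small changes of $C$ can be realized by moving only the guards, continuously in $C$.*

*There is also such a layer with one additional, free input $\alpha_1$, for which $h(\beta_k)=(Cf)_k+v$, where $v=-h(\alpha_1)$. In this case $d=0$ is allowed.*

*Proof.* Give each class $m$ pairs of consecutive inputs, and consider the vectors
$$\big((-1)^i/(\beta_k-\alpha_i)\big)_{k\le m}$$
of one class. As its pairs collapse to $m$ distinct points, these vectors tend to the columns of an invertible Cauchy matrix and their negatives. For sufficiently tight pairs, they therefore positively span $\mathbb R^m$. Every vector is then a combination of them with strictly positive coefficients, and the coefficients can locally be chosen to depend continuously on the vector.

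Put $\zeta_k=\beta_k-\alpha_1$, and choose the $\xi_i$ of class $l$ to represent $(C_{kl}/\zeta_k)_k$. If there is a free input, place it leftmost and set $\xi_1=1$. Now apply Lemma 4. ∎

**Networks.** A *network* is a row of layers with centers $14$ apart. The first layer has a single input, which is free. Each input that is not free is an output of the preceding layer, and we place a guard there. Free inputs carry no guard and define the *variables* $v_1,v_2,\dots$, numbered from the left.

A guard inside a layer is sensed only by that layer. A guard between two layers is sensed by exactly the agents of those two layers. It turns an output $g$ of the left layer into the input $\sigma(g)$ of the right layer.

The guard functions and the variables together form local coordinates on the configurations of the network, because their Jacobian is block triangular with invertible diagonal blocks. Under the guard equations, all positions and outputs are therefore analytic germs in the variables.

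Call a set $\mathcal F$ of germs vanishing at the origin *deliverable* if every assignment of elements of $\mathcal F$ to finitely many output points is realized by the last layer of some network in those variables. Repetitions are allowed.

**Lemma 6.** *The polynomials without constant term in $v_1$, and those in $(v_1,v_2)$, form deliverable sets.*

*Proof.* The set $\{v_1\}$ is deliverable by Lemma 5 with $d=0$.

Write $\mathcal F'=\operatorname{span}\sigma(\mathcal F)$. If $\mathcal F$ is deliverable, so is $\mathcal F'$. Indeed, express the desired outputs as linear combinations of $\sigma(g_1),\dots,\sigma(g_d)$ with $g_l\in\mathcal F$, and build the last layer by Lemma 5. Precede it by a network that delivers $g_l$ at the inputs of class $l$. With a free input, the same argument shows that $v+\mathcal F'$ is deliverable for a new variable $v$.

By the first identity in (6), $\mathcal F''$ contains $\operatorname{span}\mathcal F$. Hence spans of deliverable sets are deliverable. This applies to $\{v_1\}$, and to the deliverable set $v_2+\{v_1\}''$, whose span contains $v_1$ and $v_2$.

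If $\mathcal F$ is a vector space and $g\in\mathcal F$, the second identity gives $\sigma(-g^2)\in\mathcal F'$, so $g^2\in\mathcal F''$. By polarization, $\mathcal F''$ contains all products of two elements of $\mathcal F$. Iterating reaches any finite list of polynomials without constant term. ∎

We can now assemble the components.

**Theorem 2.** *Let $f$ be algebraic near $0$, with $|f'(t)|\le1$ for small $t\ge0$. Then, for some $T>0$, a plain instance forces $f$ on $[0,T]$.*

*Proof.* By translation, assume $f(0)=0$. We first put $f$ in a nonsingular implicit form, by a standard substitution (cf. [9]). Choose $F\ne0$ of least degree in $y$ with $F(t,f(t))=0$. Then $\partial_yF(t,f(t))=c_0t^{k-1}+O(t^k)$ for some $k\ge1$ and $c_0\neq0$.

Write $f=P+t^kg$, where $P$ is the Taylor polynomial of order $k$, so that $g(0)=0$. Taylor expansion in $y$ about $f(t)$ gives
$$F\big(t,P(t)+t^kw\big)=t^{2k-1}\big(c_0w+O(t)\big).$$
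Thus $G(t,w)=t^{1-2k}F(t,P(t)+t^kw)$ is a polynomial with
$$G(t,g(t))=0,\qquad G(0,0)=0,\qquad\partial_wG(0,0)\ne0.$$

By Lemma 6, take a network in two variables whose last layer, centered at $c$, delivers
$$G(v_1,v_2)\ \text{ at }c+6,\qquad P(v_1)+v_1^kv_2\ \text{ at }c+8.5.$$
Complete it as follows.

1. Place a guard at $c+6$.
2. Attach an amplifier of gain $\Gamma$ with its first guard at $c+8.5$. Its first agent starts at $c+16.5$, so it does not sense the guard at $c+6$.
3. Attach the mirror image of such an amplifier at the free input of the first layer. The signal there is $-v_1$, so the outermost agent has rightward displacement $\Gamma v_1$. Call it agent 1.

There is now exactly one more agent than there are guards. To check regularity, take a vector in the kernel of $D(s^0)$. The clock equation and the left amplifier give $dv_1=0$. The guard at $c+6$ then gives $dv_2=0$. So the vector vanishes on the network, and hence on both amplifiers.

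The motion has $v_1=t/\Gamma$ and $v_2=g(t/\Gamma)$, and the rightmost agent has displacement $\Gamma f(t/\Gamma)$. The network does not depend on $\Gamma$, so its agents have initial speeds $O(1/\Gamma)$. Choose $\Gamma$ to make these less than one. For small $t$, each amplifier agent is no faster than the outermost agent of its amplifier, whose speed is at most one. The motion is therefore feasible for small $t$.

By Lemmas 2 and 3, it is the unique optimum of a plain instance. Scaling by $1/\Gamma$ and translating completes the proof. ∎

**Corollary 1.** *Let $f$ be analytic near $0$ with $|f'|\le1$. Some instance with static targets forces $f$ on some interval $[0,T]$ if and only if $f$ is algebraic.*

*Proof.* Theorem 2 gives sufficiency. If $f$ is forced, Theorem 1 gives a polynomial relation on a subinterval, and the relation extends by analyticity. ∎

For example, the solution of $f^5+f=t$ can be forced, whereas $\sin t$ cannot. For polynomials, a uniform version of Lemma 3 removes the restriction to short horizons.

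**Theorem 3.** *Let $T>0$, and let $f$ be a polynomial with $|f'|\le1$ on $[0,T]$. Then a plain instance forces $f$ on all of $[0,T]$.*

*Proof.* By Remark 1, assume $T=1$ and $f(t)=\sum_{l=1}^df_lt^l$. It suffices to force a translate of $\varepsilon f(t/\varepsilon)$ on $[0,\varepsilon]$ for one $\varepsilon\in(0,1]$.

Use Lemma 5 to build a layer with one output and a coefficient row $C=(C_1,\dots,C_d)$ that can vary near zero. Precede it by a fixed network in one variable that delivers $\sigma(v_1^l)$ to class $l$, as the proof of Lemma 6 permits. The output is then $\sum_lC_lv_1^l$. Attach a mirrored amplifier of fixed gain $\Gamma_0$, large enough that all network agents have initial speed less than one when $C=0$.

Call this regular linkage *block 0*. By the implicit function theorem with parameters, its motion exists and is feasible on an interval $[0,\varepsilon_0]$ common to all $C$ near zero. By analyticity, its output on that interval is $\sum_lC_l(t/\Gamma_0)^l$.

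For $\varepsilon\le\varepsilon_0$, attach to the output an amplifier with $n$ cells, called *blocks $1,\dots,n$*, and set
$$C_l=f_l\,\varepsilon^{1-l}\,\Gamma_0^l\,2^{-n-3}. \tag{9}$$
For fixed $\varepsilon$, the row $C$ tends to zero as $n$ grows. The last agent has displacement $\varepsilon f(t/\varepsilon)$, which is at most $\varepsilon$ in absolute value. So for large odd $n$ the whole motion is feasible on $[0,\varepsilon]$.

It remains to make (5) positive for an $\varepsilon$ independent of $n$. The matrix $D$ is block lower bidiagonal. Denote its diagonal blocks by $D_k$ and its subdiagonal blocks by $E_k$.

Agents in different blocks start more than $12$ apart. As in Lemma 3, we can therefore choose lures sensed only by block $k$ whose function $V_k$ satisfies $\nabla V_k(s^0)=-\mathbf 1^\top D_k(s^0)$. For block 0 we make this choice at $C=0$. For blocks $2,\dots,n$ we use translates of a single choice, so that only three types of block occur.

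Put $V=\sum_k\lambda^kV_k$ with $\lambda>0$, and write the $k$th block of (5) as $\lambda^k\pi_k$. The equation $\mu\bar D=-\overline{\nabla V}$ becomes
$$\pi_k=-\overline{\nabla V_k}\,\bar D_k^{-1}-\lambda\,\pi_{k+1}\bar E_{k+1}\bar D_k^{-1},$$
where the last term is absent for $k=n$. Since there are only three block types, the following hold once $\varepsilon$ and $\|C\|$ are below thresholds independent of $n$:

- $e$ and $V$ are smooth on $\mathcal K$, and every $\bar D_k$ is invertible;
- every entry of $-\overline{\nabla V_k}\,\bar D_k^{-1}$ lies in $[3/4,5/4]$;
- the matrices $\bar E_{k+1}\bar D_k^{-1}$ are uniformly bounded.

Choose $\lambda$ so that the last term has entries of modulus at most $1/4$ whenever $\|\pi_{k+1}\|_\infty\le3/2$. Backward induction then puts all entries of all $\pi_k$ in $[1/2,3/2]$.

Fix such $\varepsilon$ and $\lambda$, and then take $n$ odd and large enough that (9) meets the thresholds. Now $\mu$ is positive and smooth, and Lemma 2 applies. ∎

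## VI. Limits of Parametric Reformulations

**No finite list of modes.** Consider finitely many families of arcs $t\mapsto\Theta(t,\theta)$, each smooth in $(t,\theta)$ with at most $k$ real parameters. A polynomial of degree at most $k+1$ that agrees with one of these arcs on an interval is a Taylor polynomial of that arc at some time. Such polynomials lie in finitely many smooth images of sets of dimension at most $k+1$. They thus form a null set in the $(k+2)$-dimensional space of coefficients.

By Theorem 3, all polynomials in a nonempty open subset of that space are forced on $[0,1]$. So some plain instance has an agent whose optimal trajectory follows none of the listed modes on any interval. Allowing more switches does not help.

**A two-agent example.** New modes already occur in a very small instance. Let $r=1$, $b\in[3/4,1)$ and $T=1-b$. Start the agents at $s_1^0=b$ and $s_2^0=-b$, and use three targets with zero initial uncertainty:

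| Position | $A$ | $B$ | Role |
|---|---|---|---|
| $-2b$ | $1/2$ | $1$ | lure |
| $0$ | $4(1-b^2)$ | $4$ | guard |
| $2b$ | $1$ | $2$ | lure |

We claim that the unique optimum is
$$s_1^*(t)=b+t,\qquad s_2^*(t)=-\frac{b^2}{b+t}. \tag{10}$$
On $\mathcal K$, both $s_1$ and $-s_2$ lie in $[2b-1,1]\subset[1/2,1]$. Thus $e_2=-s_1s_2-b^2$ and $V=2(2b-s_1)+(2b+s_2)$. Also,
$$s_2^*(t)-s_2=\frac{e_2}{s_1}-\frac{b^2e_1}{s_1(b+t)}. \tag{11}$$
Hence $e$ vanishes only on (10), and (2) holds with
$$\mu_1=2-\frac{b^2}{s_1(b+t)}\ge\frac12,\qquad\mu_2=\frac1{s_1}.$$
Finally, $\frac d{dt}\hat\mu_2\ge-1/s_1-T/s_1^2\ge-3$, so (3) holds with $B=4$. This proves the claim.

**Comparison to existing results.** In (10), the speed of agent 2 lies strictly between zero and one for all $t>0$. This contradicts [2, Prop. 3.3] and the conclusion $u_j^*\in\{-1,0,1\}$ drawn for general target positions in [3, Sec. III]. The common removal rate assumed in [2] is obtained by splitting each target into $B$ coincident targets with rates $A/B$ and $1$.

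The theorem of [1] is unaffected, since it requires target spacing greater than $2r$. The spacing $2b$ in the example can be arbitrarily close to $2r$, with correspondingly short horizons. So that threshold cannot be replaced by any smaller multiple of $r$.

**The cost of finitely many modes.** For static targets, the switching-and-tracking parameterization of [1] consists of piecewise constant controls with values in $\{-1,0,1\}$. Let $J_L$ be the infimal cost of such controls with at most $L$ pieces per agent. The upper bound below uses moment matching, a familiar device in the discretization of control systems [10].

**Theorem 4.** *For every instance with static targets, $J_L-J^*=O(L^{-2})$, with a constant depending on the instance. In the two-agent example, $J_L-J^*\ge cL^{-2}$ for some $c>0$ and all $L\ge1$.*

*Proof.* Let $s^*$ be optimal. Call the points $\vartheta_i$ and $\vartheta_i\pm r_j$ the *kinks* of agent $j$. Divide $[0,T]$ into intervals of equal length $\delta$, smaller than the distance between any two distinct kinks of one agent. On each interval, $s_j^*$ meets at most one kink. We replace it there as follows.

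If it meets no kink, move at full speed to a level $y$, wait, and leave as late as possible for the original endpoint. For $y=\min s_j^*$ this path lies below $s_j^*$, and for $y=\max s_j^*$ it lies above. Some intermediate level preserves the integral of the position.

If it meets a kink, use this replacement before the first visit and after the last. In between, excursions on one side with total duration $\tau$ enclose area at most $\tau^2/4$. Replace them by one trapezoid with slopes $\pm1$ and the same duration and area. Do this for both sides, and rest at the kink for the remaining time.

The new path has at most $13$ pieces per interval. It preserves the endpoints and the integral of each factor $\min\{1,|\vartheta_i-s_j|/r_j\}$, since that factor is affine between kinks.

Expand the product $q_{\vartheta_i}$ about the values of its factors at the start of an interval. The constant and linear terms have equal integrals along the two trajectories, and the other terms are $O(\delta^2)$ pointwise. So the integrals of $a_i$ differ by $O(\delta^3)$ over each full interval, and by $O(\delta^2)$ over a partial one. By (1), the uncertainties differ uniformly by $O(\delta^2)$. Taking $\lfloor L/13\rfloor$ intervals proves the upper bound.

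For the lower bound, take a control with at most $L$ pieces in the example, and put $\Delta=s_2^*-s_2$. Let $\varphi$ be Lipschitz and supported in $[T/4,T/2]$, with $|\dot\varphi|\le2\pi^2$. Substitute $e_2=\dot\rho_2-\ell_2$ into (11) and integrate by parts. With (4), this gives
$$\Big|\int\Delta\varphi\,dt\Big|\le c_1\int_{T/4}^{T/2}(\rho_2+\ell_2+|e_1|)\,dt\le c_2\big(J(s)-J^*\big), \tag{12}$$
where the constants depend only on $b$.

On $[T/4,T/2]$, the control $u_2^*$ stays at distance at least some $c_3>0$ from $\{-1,0,1\}$. The pieces of $u_2$ divide this interval into at most $L$ intervals $[t_k,t_k+\delta_k]$. On each of them, $\dot\Delta$ has constant sign and modulus at least $c_3$. Define
$$\psi(t)=\operatorname{sgn}(\dot\Delta)\,\delta_k^2\sin^2\frac{\pi(t-t_k)}{\delta_k}$$
there, and $\psi=0$ elsewhere. Then $\varphi=\dot\psi$ is admissible in (12), and
$$\Big|\int\Delta\varphi\,dt\Big|=\int\dot\Delta\,\psi\,dt\ge\frac{c_3}2\sum_k\delta_k^3\ge\frac{c_3(T/4)^3}{2L^2}.$$
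Together with (12), this proves the lower bound. ∎

## VII. Conclusion and Future Work

The separation assumption marks a sharp change in the structure of optimal monitoring. With separated static targets, full-speed and resting arcs suffice. Without separation, the analytic arcs that can be forced locally are exactly the algebraic ones obeying the speed limit. The usual parameterization remains a good approximation for static targets, with worst-case error of order $L^{-2}$.

Our constructions use more agents as the function becomes more complex, and their rates are tuned to the initial configuration. It remains to determine which arcs occur with a fixed number of agents, and which persist under perturbations of the data. We also leave open whether every algebraic function, rather than every polynomial, can be forced over a prescribed horizon.
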